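# The Limits of Learning Graph Neural Networks from Small Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph neural networks (GNNs) are often trained on small graphs and executed on large ones. For random training graphs with $n$ nodes, transferability bounds justify this up to an error of order $n^{-1/2}$, so an error allowance $\varepsilon$ calls for $n\approx\varepsilon^{-2}$. We ask how small the training graphs can be if any learning method is allowed. Given $M$ graphs with $n$ nodes sampled from an arbitrary graphon, we determine the minimax excess risk on the graphon, for GNNs of any fixed depth and width. (i) With the hyperbolic tangent, it is of order $(nM)^{-1/2}+e^{-\Theta(n)}$. The upper bound holds for every analytic activation and is attained by minimizing a signed combination of losses on subgraphs. Hence $\Theta(\log(1/\varepsilon))$ nodes per graph are necessary and sufficient. (ii) With the ReLU and $M\ge n$, it is of exact order $(n\min\{n,\log M\})^{-1/2}$. Hence $\Theta(1/\varepsilon)$ nodes per graph are necessary and sufficient, but with polynomially many graphs no method improves on $\varepsilon^{-2}$ by more than a logarithm.

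## I. Introduction

The number of weights of a GNN does not depend on the size of the graph. A GNN can therefore be trained on a graph that is cheap to measure and process, and then executed on one that is not. Ruiz, Chamon and Ribeiro [1], [2] gave this practice a foundation by modeling both graphs as samples from a graphon. For stochastic graphs with $n$ nodes, they bound the change in the output of a fixed GNN by a term of order $\sqrt{\log n/n}$ plus a term that does not decrease with $n$.

The purpose of such a bound is to choose the size of the training graph, and the size it recommends is large. An error allowance $\varepsilon$ requires about $\varepsilon^{-2}$ nodes and $\varepsilon^{-4}$ edges. The conclusions of [1] raise two questions: what can be done when this graph is still too large, and how tight are the bounds? Averaging the usual loss over many small graphs does not settle the first, because that loss is biased. A sharp bound for a fixed GNN does not settle the second, because another training method might do better.

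In this paper we answer both questions by optimizing over all learning methods. The learner receives $M$ graphs with $n$ nodes and returns the weights of a GNN. Its error is the excess risk of these weights on the graphon, or on a large graph from which the small ones were drawn. We assume no smoothness of the graphon and no spectral gap.

We first introduce an extrapolation across graph sizes that removes the bias of graph filters exactly (Prop. 1). For GNNs with analytic activations, it leaves an exponentially small bias and increases the variance by only a constant factor (Thm. 1). For nonsmooth activations we give a different, multiscale method (Thm. 2). Matching lower bounds (Thm. 3) complete the following picture.

| Activation | Minimax error | Smallest $n$ for error $\varepsilon$ | Smallest $n$ if $M=\mathrm{poly}(1/\varepsilon)$ |
|---|---|---|---|
| tanh | $(nM)^{-1/2}+e^{-\Theta(n)}$ | $\log(1/\varepsilon)$ | $\log(1/\varepsilon)$ |
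| ReLU | $(n\log M)^{-1/2}+n^{-1}$ | $1/\varepsilon$ | $\varepsilon^{-2}/\log(1/\varepsilon)$ |

Two consequences stand out. A smooth GNN can be learned from graphs exponentially smaller than transferability bounds suggest, with no more nodes in total. For a ReLU GNN, in contrast, $M$ graphs are worth one graph with $n\min\{n,\log M\}$ nodes, and this law is the same at every depth.

### A. Related Work

The transferability of a GNN with fixed weights is studied in [1]–[7] under various sampling models and architectures. Training on growing graphs is analyzed in [8], where the graphs must eventually become large. Size generalization is studied through sampling maps in [9], and minimax rates that separate sets from graphs are proved in [10]. To our knowledge, none of these works gives the optimal joint dependence on $n$ and $M$ for a given GNN, or shows that it is decided by the activation.

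The closest result to Thm. 2 concerns coins. If each of $M$ coins is tossed $n$ times, the distribution of their biases can be learned in Wasserstein distance at rate $1/n$ for very large $M$ [11], and at rate $(n\log M)^{-1/2}$ in a range of smaller $M$ [12]. This is essentially our problem with a single aggregation, and the form of our ReLU rate comes from there. Polynomial approximation and moment matching for nonsmooth functionals go back to [13], [14], and our lower bounds follow that method. The new difficulty is depth. Composing polynomial approximations multiplies their degrees, and we show that any fixed number of compositions can instead be had for a constant factor.

The extrapolation in Thm. 1 is a generalized jackknife [15], [16]. Extrapolation of fixed order in the number of particles is used for mean-field systems in [17]. We let the order grow linearly with $n$, allow random edges, and control the variance uniformly over the weights. The proof of Thm. 2 also borrows Taylor expansion around a pilot estimate with split samples [18] and multilevel telescoping [19].

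**Notation.** We write $|\cdot|$ for the Euclidean norm and the induced norm of multilinear maps, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Positive constants $c,C,C_0,\dots$ depend only on the architecture and the loss. The values of $c$ and $C$ may change from line to line.

## II. Preliminary Definitions

A graph $G$ with $n$ nodes has a symmetric adjacency matrix $S\in[0,1]^{n\times n}$. Node $i$ carries an attribute $x_i\in[-1,1]^{F_0+1}$, which lists its $F_0$ input features and its label $y_i$.

### A. Graph Neural Networks

We consider the architecture of [1], with $L$ layers, at most $F$ features per layer, $K\ge2$ filter taps, and a linear readout:

$$X_l=\sigma\Big(\sum_{k=0}^{K-1}(S/n)^kX_{l-1}H_{lk}\Big),\qquad \hat y=X_Lh. \tag{1}$$

Here $X_0$ holds the input features. The weights $H_{lk}$ and $h$ form a vector $\theta\in\Theta=[-1,1]^P$. Given a loss function $\ell$, the loss on $G$ is $\mathcal L(\theta;G)=\frac1n\sum_i\ell(\hat y_i,y_i)$. Both $\sigma$ and $\ell$ are locally Lipschitz throughout.

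The GNN multiplies by $S/n$ a total of $D=L(K-1)$ times. Call each multiplication a *hop*, and let $z^G_d(i)\in\mathbb R^F$ be the result of hop $d$ at node $i$. Writing $z^G=(z^G_1,\dots,z^G_D)$, we have

$$z^G_d(i)=\frac1n\sum_jS_{ij}\,g_d\big(\theta,x_j,z^G(j)\big),\qquad \mathcal L(\theta;G)=\frac1n\sum_ig_{D+1}\big(\theta,x_i,z^G(i)\big). \tag{2}$$

Each $g_d$ is a composition of polynomials, $\sigma$ and $\ell$, and depends on $z$ only through $z_1,\dots,z_{d-1}$. By induction on $d$, all states lie in a fixed box. Our upper bounds use only the form (2), so they also cover biases, skip connections and node-wise perceptrons. We usually omit the arguments $\theta$ and $x$.

### B. Graphons as Data Models

**Definition 1 (Data model).** A data model consists of a probability space $(\Omega,\mu)$, a symmetric measurable function $W:\Omega^2\to[0,1]$, and a measurable attribute map $x:\Omega\to[-1,1]^{F_0+1}$.

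**Definition 2 (Sampled graphs).** To sample $G_n$, draw $u_1,\dots,u_n$ independently from $\mu$, and set $x_i=x(u_i)$ and $S_{ii}=0$. In a *stochastic* graph, the entries $S_{ij}$, $i<j$, are conditionally independent Bernoulli variables with means $W(u_i,u_j)$. In a *weighted* graph, $S_{ij}=W(u_i,u_j)$ for $i\ne j$. The points $u_i$ are not observed.

Let $T_Wf(u)=\int W(u,v)f(v)\,d\mu(v)$. The graphon neural network and its risk are

$$z_d=T_W\,g_d(z),\qquad R(\theta)=\int g_{D+1}(z(u))\,d\mu(u).$$

We also write $R_N(\theta)=\mathbb E\,\mathcal L(\theta;G_N)$ and $R_\infty=R$.

Every finite target graph is itself a data model, with $\mu$ uniform on its nodes and $W=S$. In that case $R$ is exactly the loss on the target graph, and a weighted sample is the subgraph on $n$ nodes drawn with replacement.

### C. Learning from Small Graphs

**Definition 3 (Minimax transference error).** Let

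$$\mathcal E(n,M)=\inf_{\hat\theta}\ \sup\ \mathbb E\Big[R(\hat\theta)-\min_{\theta\in\Theta}R(\theta)\Big].$$

The supremum is over data models. The infimum is over all, possibly randomized, functions of $M$ independent stochastic graphs with $n$ nodes.

All our upper bounds also hold for weighted graphs. The baseline is the following standard estimate (cf. [3], [6]).

**Lemma 1 (Transferability with fixed weights).** For all $p\ge1$ and all $\theta$, $\|z^{G_n}(i)-z(u_i)\|_p\le C\sqrt{p/n}$. In particular, $|R_n(\theta)-R(\theta)|\le C/\sqrt n$.

*Proof.* Define

$$a_d(i)=\frac1n\sum_j\big[S_{ij}g_d(z(u_j))-z_d(u_i)\big]. \tag{3}$$

All terms are bounded. Given $u_i$, those with $j\ne i$ are independent and centered. Hoeffding's inequality gives $\|a_d(i)\|_p\le C\sqrt{p/n}$. The error at hop $d$ is $a_d(i)$ plus an average of terms bounded by $C$ times the errors at earlier hops. Minkowski's inequality and induction on $d$ finish the proof. ∎

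The bias $n^{-1/2}$ does occur. If $W\equiv1/2$ and the inputs are random signs, each entry of $\mathrm{ReLU}(SX_0/n)$ has mean of order $n^{-1/2}$, while its graphon value is zero.

## III. Learning Graph Filters from Small Graphs

The loss on a small graph is biased, but the way it changes with the graph size reveals the bias. Sec. III-A turns this into an estimator, and Sec. III-B applies it to filters.

### A. Size Extrapolation

**Definition 4 (Extrapolated statistic).** Fix a target size $N\in\{n,n+1,\dots,\infty\}$ and an order $1\le k\le n/2$. For $0\le j\le k$, let

$$m_j=n-j\Big\lfloor\frac n{2k}\Big\rfloor,\qquad c_j=\prod_{l\ne j}\frac{m_j\,(1-m_l/N)}{m_j-m_l}.$$

For a graph statistic $V$, let $V_m$ be its average over all $m$-node induced subgraphs of $G_n$. Define $\mathrm{Ext}_kV=\sum_{j=0}^kc_jV_{m_j}$.

For example, if $n$ is even and $N=\infty$, then $\mathrm{Ext}_1V=2V_n-V_{n/2}$.

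Call $V$ a *$q$-average* if, on a sample of any size $m$, it has the form

$$V=m^{-q}\sum_{i_1,\dots,i_q}f\big((u_{i_a})_a,(S_{i_ai_b})_{a,b}\big),$$

with $f$ bounded and independent of $m$. Adding unused indices shows that it is then a $q'$-average for every $q'\ge q$.

**Lemma 2 (Extrapolation of averages).**

(a) $\sum_j|c_j|\le22^k$.

(b) Let $V$ be a $q$-average with $q\le n$. Then $\mathrm{Ext}_kV$ is the same random variable for all orders $k\ge q-1$. Its mean is $\mathbb EV(G_N)$, understood as a limit if $N=\infty$.

*Proof.* (a) Since $\lfloor n/2k\rfloor\ge n/4k$, we have $|c_j|\le(4k)^k/(j!(k-j)!)$. The sum is at most $(8k)^k/k!\le(8e)^k$.

(b) For a partition $\pi$ of $\{1,\dots,q\}$ into $|\pi|$ blocks, let $U_\pi$ be the average of $f$ over the tuples of $G_n$ whose pattern of equal indices is $\pi$. Then $V_m=p(1/m)$, where

$$p(1/m)=\sum_\pi\frac{m(m-1)\cdots(m-|\pi|+1)}{m^q}\,U_\pi$$

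is a polynomial in $1/m$ of degree less than $q$. The $c_j$ are the Lagrange weights for evaluating at $1/N$ from the points $1/m_j$, so $\mathrm{Ext}_kV=p(1/N)$. Since $\mathbb EU_\pi$ does not depend on the sample size, $\mathbb Ep(1/N)=\mathbb EV(G_N)$. ∎

### B. Exact Transference of Graph Filters

**Proposition 1 (Graph filters).** Consider a linear filter with $K$ taps and the squared loss. If $n\ge4(K-1)$, then $\mathbb E\,\mathrm{Ext}_{2K-2}\mathcal L(\theta;G_n)=R_N(\theta)$ for every data model, every $\theta$, and every $n\le N\le\infty$.

*Proof.* Expanding the square gives averages over pairs of walks of length at most $K-1$ from a common node. Thus $\mathcal L$ is a $(2K-1)$-average. Apply Lemma 2, together with Lemma 1 if $N=\infty$. ∎

The risk of a filter on arbitrarily large graphs is therefore determined by graphs of constant size, however sharp its frequency response is. Any further obstruction must come from the nonlinearity.

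## IV. Learning Graph Neural Networks from Small Graphs

We treat analytic activations in Sec. IV-A and nonsmooth ones in Sec. IV-B. Sec. IV-C shows that both results are optimal.

### A. Analytic Activations

**AS1.** The activation $\sigma$ and the loss $\ell$ are real analytic on $\mathbb R$ and $\mathbb R^2$.

This includes the tanh, sigmoid, softplus, GELU and SiLU activations, and the squared and logistic losses.

**Theorem 1 (Learning with analytic activations).** Under AS1 there are constants $C_*$ and $\kappa\le1/(4C_*)$ with the following property. For every data model, every $M\ge1$, every $n\le N\le\infty$ and every integer $1\le T\le\kappa n$, independent $n$-node samples $G^1,\dots,G^M$ satisfy

$$\mathbb E\sup_{\theta\in\Theta}\Big|\frac1M\sum_{i=1}^M\mathrm{Ext}_{DT}\mathcal L(\theta;G^i)-R_N(\theta)\Big|\le2\Big(\frac{C_*T}{n}\Big)^{T/2}+\frac C{\sqrt{nM}}. \tag{4}$$

Consequently, $\mathcal E(n,M)\le C\big(e^{-cn}+(nM)^{-1/2}\big)$.

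*Proof.* See Appendix A.

The first term in (4) is the bias, which is exponentially small for $T=\lfloor\kappa n\rfloor$. The second has the order of the sampling error of a single graph with $nM$ nodes. It does not depend on $T$, although the weights $c_j$ can be exponentially large. Since (4) is uniform in $\theta$, it applies to whichever weights an optimizer returns.

### B. Nonsmooth Activations

**AS2.** The activation $\sigma$ and the loss $\ell$ are differences of finite convex functions.

This includes the ReLU, the leaky ReLU, the absolute and hinge losses, and all twice continuously differentiable functions.

**Theorem 2 (Learning with nonsmooth activations).** Under AS2, for all $M\ge n\ge2$,

$$\mathcal E(n,M)\le\frac C{\sqrt{n\min\{n,\log M\}}}.$$

*Proof.* See Appendix B.

Small graphs give unbiased estimates of polynomials of low degree in the graphon. Approximating one ReLU within $\varepsilon$ takes degree about $1/\varepsilon$, so direct composition of two layers already takes degree $\varepsilon^{-2}$, and nothing is gained.

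The proof instead splits each activation into dyadic scales. A fine scale is expensive to estimate, but it is small, so the next layer needs few of its powers. Used alone, this observation loses a logarithm at every layer. Two further facts remove the loss. Under AS2, each node contributes a bounded total over all scales. And since $W\le1$, aggregation turns a bound on the average node into a bound at every node. One budget can therefore be divided among the scales for the whole graphon.

### C. Lower Bounds

For labels $y=\pm1$, call $\ell(\hat y,y)=1-y\hat y$ the *linear loss*. It satisfies AS1 and AS2, and equals the absolute error when $|\hat y|\le1$.

**Theorem 3 (Limits of all learning methods).** Consider the GNN (1), with any depth and width, and let $n\ge2$.

(a) With the ReLU and the linear or squared loss, $\mathcal E(n,M)\ge c\,(n\min\{n,\log M\})^{-1/2}$ for all $M\ge n$.

(b) With tanh and the linear loss, $\mathcal E(n,M)\ge c\,\big(e^{-Cn}+(nM)^{-1/2}\big)$ for all $M\ge1$.

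*Proof.* See Appendix C.

Since $\mathcal E(n,M)$ is nonincreasing in $M$, Thms. 1–3 give the required size of the training graphs.

**Corollary 1 (Size of the training graphs).** In the settings of Thm. 3, as $\varepsilon\to0$, the smallest $n$ for which some $M$ achieves $\mathcal E(n,M)\le\varepsilon$ is:

- $\Theta(\log(1/\varepsilon))$ for tanh, and $nM=O(\varepsilon^{-2})$ nodes in total suffice at this order of $n$;
- $\Theta(1/\varepsilon)$ for the ReLU;
- $\Theta(\varepsilon^{-2}/\log(1/\varepsilon))$ for the ReLU if $M\le\varepsilon^{-a}$, for any fixed $a\ge2$.

### D. Discussion

**What many small graphs are worth.** One graph with $N$ nodes has a sampling error of order $N^{-1/2}$. In these units, $M$ graphs with $n$ nodes are worth $\min\{nM,e^{\Theta(n)}\}$ nodes for tanh and $n\min\{n,\log M\}$ nodes for the ReLU. For tanh, the number of node pairs to be measured falls from about $\varepsilon^{-4}$ for a single graph to $O(\varepsilon^{-2}\log(1/\varepsilon))$.

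**The role of the nonlinearity.** It is conjectured in [1] that nonlinearities ease the tradeoff between transferability and discriminability for fixed weights. Our results concern a different quantity, the information that small graphs carry about the risk on large ones. For this quantity the nonlinearity is the obstruction. With unlimited data, a filter loses nothing, tanh loses $e^{-\Theta(n)}$, and the ReLU loses $\Theta(1/n)$. The graphons in Thm. 3 have rank at most three, so the loss is not caused by eigenvalues accumulating at zero.

**Computation.** The objective in Thm. 1 requires no change to the architecture. Drawing one random subgraph of each size $m_j$ gives an unbiased stochastic gradient. The weights $c_j$ inflate its second moment by at most $22^{2DT}$, which is polynomial in $1/\varepsilon$ when $T=O(\log(1/\varepsilon))$. The learner in Thm. 2 searches over data models, and we make no claim about its running time.

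## V. Conclusions

We determined how well a GNN of any fixed depth can be learned from $M$ graphs with $n$ nodes. With analytic activations, graphs of logarithmic size suffice, and for tanh they are necessary. With the ReLU, the minimax error has exact order $(n\min\{n,\log M\})^{-1/2}$.

The analysis has limitations. The constants grow quickly with depth, and the constants in the exponent for tanh are not matched. The model describes dense graphs. The results are worst-case statements, and we have not evaluated size extrapolation numerically. An efficient learner attaining Thm. 2 and a version for sparse graphs remain open.

## Appendix A: Proof of Thm. 1

**Step 1: Interpolation.** Fix $\theta$ and consider a sample with $m$ nodes. Define $a_d(i)$ by (3), with $m$ in place of $n$. For $\tau\in[0,1]$, define recursively

$$z_d^\tau(i)=z_d(u_i)+\tau a_d(i)+\frac1m\sum_jS_{ij}\big[g_d(z^\tau(j))-g_d(z(u_j))\big],$$

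and let $\mathcal L^\tau=\frac1m\sum_ig_{D+1}(z^\tau(i))$. Then $z^0(i)=z(u_i)$, $z^1=z^G$ and $\mathcal L^1=\mathcal L$.

By induction on $d$, all $z^\tau(i)$ lie in a fixed box. On this box, analyticity gives $|\nabla_z^lg_d|\le l!\,C^{l+1}$ for all $l$, uniformly in $\theta$ and $x$.

**Step 2: Size of the Taylor coefficients.** Write $[f]_s=\partial_\tau^sf/s!$. For $s\ge1$, the chain rule gives

$$[g_d(z^\tau)]_s=\sum_{l=1}^s\frac1{l!}\sum_{\substack{s_1+\dots+s_l=s\\ s_1,\dots,s_l\ge1}}\nabla^l_zg_d(z^\tau)\big([z^\tau]_{s_1},\dots,[z^\tau]_{s_l}\big). \tag{5}$$

We claim that, for all $s,p\ge1$ and all $\tau$, both $[g_d(z^\tau(i))]_s$ and $[z_d^\tau(i)]_s$ have $L^p$ norm at most $(Cps/m)^{s/2}$.

Assume this for the hops before $d$. Apply Hölder's inequality to each term of (5), with exponents $ps/s_1,\dots,ps/s_l$. The term has norm at most $C^{l+1}(Cps/m)^{s/2}$, and there are $2^{s-1}$ terms. This proves the claim for $g_d$. The claim for $z_d^\tau$ follows from Minkowski's inequality, $S_{ij}\le1$, and the bound on $a_d$ in the proof of Lemma 1.

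Let $V^s=[\mathcal L^\tau]_s$ at $\tau=0$. Taylor's formula with integral remainder gives

$$\mathcal L=\sum_{s=0}^{T-1}V^s+\mathrm{Rem},\qquad\|V^s\|_2\le\Big(\frac{Cs}m\Big)^{s/2}\ \ (s\ge1),\qquad\|\mathrm{Rem}\|_2\le\Big(\frac{CT}m\Big)^{T/2}. \tag{6}$$

**Step 3: Form of the Taylor coefficients.** At $\tau=0$ and for $s\ge1$, the coefficient $[z_d^\tau(i)]_s$ is an average, over at most $ds$ indices besides $i$, of a bounded function that does not depend on $m$. Indeed, by induction each term of (5) uses at most $(d-1)s$ indices. The sum over $j$ adds one, and $a_d(i)$ uses one. Hence $V^s$ is a $(Ds+1)$-average.

**Step 4: Bias and variance.** Take $\kappa\le1/(2D)$, so that the order $DT$ is allowed. By Lemma 2(b), $\mathrm{Ext}_{DT}V^s=\mathrm{Ext}_{Ds}V^s$ for $1\le s<T$. Thus the term of order $s$ pays only for the weights of order $Ds$. All subgraphs have at least $n/2$ nodes, and averaging does not increase $L^2$ norms. Lemma 2(a) and (6) therefore give a constant $C_*$, larger than the one in (6), such that

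$$\|\mathrm{Ext}_{DT}V^s\|_2\le\Big(\frac{C_*s}n\Big)^{s/2},\qquad\|\mathrm{Ext}_{DT}\mathrm{Rem}\|_2\le\Big(\frac{C_*T}n\Big)^{T/2}.$$

Lemma 2(b) also gives $\mathbb E\,\mathrm{Ext}_{DT}V^s=\mathbb EV^s(G_N)$ for $s<T$. Comparing with (6) at $m=N$ yields

$$|\mathbb E\,\mathrm{Ext}_{DT}\mathcal L-R_N|\le2(C_*T/n)^{T/2}.$$

This extends to $N=\infty$ by Lemma 1.

The term $\mathrm{Ext}_{DT}V^0=\frac1n\sum_ig_{D+1}(z(u_i))$ has variance at most $C/n$. If also $\kappa\le1/(4C_*)$, the remaining terms have total $L^2$ norm at most

$$\sum_{s=1}^T\Big(\frac{C_*s}n\Big)^{s/2}\le\sqrt{\frac{C_*}n}\sum_{s\ge1}\sqrt s\,2^{1-s}.$$

Hence $\mathrm{Var}(\mathrm{Ext}_{DT}\mathcal L)\le C/n$.

**Step 5: Uniformity in the weights.** Let $\alpha\in\{0,1\}^P$. Then $\partial_\theta^\alpha\mathcal L$ again has the form (2), with analytic functions and the same $D$. Its state at hop $d$ lists the derivatives $\partial_\theta^{\alpha'}z^G_d$ for $\alpha'\le\alpha$. Since $\mathrm{Ext}$ is linear, Step 4 gives $\mathrm{Var}(\partial^\alpha_\theta\mathrm{Ext}_{DT}\mathcal L)\le C/n$. We choose $C_*$ and $\kappa$ to serve all $2^P$ values of $\alpha$.

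Applying the one-dimensional Sobolev inequality in each coordinate gives

$$\sup_\Theta|f|^2\le C\sum_{\alpha\in\{0,1\}^P}\int_\Theta|\partial^\alpha f|^2.$$

Take $f$ to be the centered average of the $M$ extrapolated losses. Then $\mathbb E\sup|f|^2\le C/(nM)$, which proves (4).

A minimizer of the averaged objective has excess risk at most twice the supremum in (4). Taking $N=\infty$ and $T=\lfloor\kappa n\rfloor$ gives the bound on $\mathcal E$. For $n<1/\kappa$, that bound holds because $R$ is bounded. ∎

## Appendix B: Proof of Thm. 2

Differences of convex functions on Euclidean spaces include all $C^2$ functions and are closed under composition [20]. Hence each coordinate of $g_d$ is such a difference, jointly in $(\theta,x,z)$.

Multiply $g_d$ by a smooth, compactly supported function of $z_1,\dots,z_{d-1}$ that equals one on the box of states. This changes neither $\mathcal L$ nor $R$. Convex functions are Lipschitz on compact sets and have monotone derivatives along lines. We may therefore assume, uniformly in $\theta$ and $x$:

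> (∗) $g_d$ is bounded by $C$ and is $C$-Lipschitz on $\mathbb R^{DF}$. Its derivative along every unit-speed line has total variation at most $C$.

Also, $R$ is $C$-Lipschitz in $\theta$.

We use Bernstein's inequality: if a bounded function $f$ has spectrum in the ball of radius $\lambda$, then $\sup|\partial_vf|\le\lambda|v|\sup|f|$.

**Lemma 3 (Smoothing with summable errors).** Let $g$ satisfy (∗). For $\lambda>0$ there are bounded functions $g^\lambda$, obtained from $g$ by convolution and with spectrum in the ball of radius $\lambda$, such that $|\nabla^sg^\lambda|\le C\lambda^{s-1}$ for all $s\ge1$, and

$$\sum_{j\ge0}2^j\lambda\,\big|g^{2^j\lambda}(z)-g(z)\big|\le C\qquad\text{for all }z\text{ and }\lambda.$$

*Proof.* Take a real radial Schwartz function $\varphi_0$ with integral one and spectrum in the unit ball. Then $\varphi=2\varphi_0-2^{-DF}\varphi_0(\cdot/2)$ has the same properties, and in addition $\int|w|\varphi(w)\,dw=0$. Set $g^\lambda(z)=\int g(z+w/\lambda)\varphi(w)\,dw$. Its gradient is bounded by $C$, and Bernstein's inequality bounds the higher derivatives.

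For a unit vector $\omega$, let $\psi_\omega(\rho)=g(z+\rho\omega)$. For $\rho\ge0$,

$$\psi_\omega(\rho)-\psi_\omega(0)=\rho\,\psi_\omega'(0+)+\int_{(0,\infty)}(\rho-b)_+\,d\psi'_\omega(b).$$

Integrate in polar coordinates. The linear term vanishes by the choice of $\varphi$. With $\omega$ uniform on the sphere, we obtain

$$\lambda\big(g^\lambda(z)-g(z)\big)=\mathbb E_\omega\int\Lambda(\lambda b)\,d\psi_\omega'(b),\qquad\Lambda(\beta)=\int(|w|-\beta)_+\,\varphi(w)\,dw.$$

The function $\Lambda$ is Lipschitz, vanishes at zero, and decays rapidly. Hence $|\Lambda(\beta)|\le C\min\{\beta,1/\beta\}$, and $\sum_j|\Lambda(2^j\beta)|\le C$ for every $\beta>0$. The total variation bound in (∗) finishes the proof. ∎

**Lemma 4 (Nearly unbiased statistics).** There is a constant $C_1$ with the following property. Let $k=2^J$, with $J\ge0$ an integer and $2C_1k\le n$. There are a set $\mathcal B$ with $|\mathcal B|\le(2k)^C$ and statistics $Z_{\theta,b}(G_n)$, for $\theta\in\Theta$ and $b\in\mathcal B$, such that:

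(i) under every data model, $\mathrm{Var}\,Z_{\theta,b}\le e^{Ck}/n$;

(ii) for every $\theta$ and every *pair* of data models, some $b\in\mathcal B$ satisfies $|\mathbb EZ_{\theta,b}-R(\theta)|\le C/\sqrt{nk}$ under both models.

*Proof.* Fix $\theta$ and set $p=C_1k$. The integer $C_1$ is chosen last. The constants in Steps 1–5 do not depend on it.

**Step 1: A pilot estimate.** Call the subgraph $G'$ on the first $n'=\lfloor n/2\rfloor$ nodes the *pilot*. For every other node $v$, compute the observable state

$$\hat z_d(v)=\frac1{n'}\sum_{j\le n'}S_{vj}\,g_d\big(z^{G'}(j)\big).$$

The proof of Lemma 1 gives $\|\hat z(v)-z(u_v)\|_p\le C_0\sqrt{p/n}$, with $C_0\ge1$. Set $r=eC_0\sqrt{p/n}$.

Condition on the pilot, including its latent points. Each remaining node is described by its latent point and its edges to the pilot. These descriptions are independent, with a common law $\nu$. Edges between the remaining nodes are still conditionally independent with mean $W$. From now on $T_W$ integrates against $\nu$, and $\|\cdot\|_{\nu,q}$ denotes the $L^q(\nu)$ norm. Since $W\le1$,

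$$\sup|T_Wf|\le\|f\|_{\nu,1}. \tag{7}$$

Define the rescaled quantities

$$\zeta=\frac{z-\hat z}r,\qquad f_d=\frac{g_d(z)-g_d(\hat z)}r,\qquad Y_{*,d}=\frac{T_Wg_d(\hat z)-\hat z_d}r.$$

Then $\zeta_d=Y_{*,d}+T_Wf_d$ for $d\le D$. Let $\Gamma=\max\{1,\|\zeta\|_{\nu,p}\}$, which is a function of the pilot. Since $\mathbb E\|\zeta\|^p_{\nu,p}\le e^{-p}$,

$$\mathbb P(\Gamma>1)\le e^{-p},\qquad\mathbb E\,\Gamma^p\le2,\qquad\|f_d\|_{\nu,p}+\|Y_*\|_{\nu,p}\le C\Gamma. \tag{8}$$

**Step 2: Budgets.** For $0\le j\le J$, define the observable function of $w\in\mathbb R^{DF}$

$$\gamma_{d,j}(v,w)=\frac{g_d^{2^j/r}(\hat z(v)+rw)-g_d(\hat z(v))}r.$$

By Lemma 3, it is bounded, has spectrum in the ball of radius $2^j$, and satisfies

$$|\gamma_{d,j}(v,0)|\le C,\qquad|\nabla_w^s\gamma_{d,j}|\le C2^{j(s-1)}\quad(s\ge1). \tag{9}$$

Moreover, $\|\gamma_{d,j}(\cdot,\zeta)-f_d\|_{\nu,1}\le2^{-j}\epsilon_j$, where

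$$\epsilon_j=\sum_{d=1}^{D+1}\int\frac{2^j}r\,\big|g_d^{2^j/r}-g_d\big|(z(u))\,d\mu(u).$$

The numbers $\epsilon_j$ depend on the data model but not on the pilot. Lemma 3 gives $\sum_j\epsilon_j\le C_2$.

Let $\mathcal B$ consist of the sequences $b_j=\sum_{l=0}^J2^{-|j-l|/2}\beta_l$, where the $\beta_l$ are nonnegative integer multiples of $1/(J+1)$ with $\beta_0\ge1$ and $\sum_l\beta_l\le2C_2+2$. Then $|\mathcal B|\le(2k)^C$, and every $b\in\mathcal B$ satisfies

$$\sum_jb_j\le C,\qquad b_j\ge2^{-j/2},\qquad b_l\le2^{|j-l|/2}b_j. \tag{10}$$

Say that $b$ *covers* a data model if $\epsilon_j\le b_j$ for all $j$. Any two models, with sequences $\epsilon$ and $\epsilon'$, are covered by a common $b$. To obtain its $\beta_l$, round $\epsilon_l+\epsilon_l'+\mathbf 1_{\{l=0\}}$ upward.

**Step 3: Polynomials.** Fix $b\in\mathcal B$ and write $\exp_t(\xi)=\sum_{s\le t}\xi^s/s!$. We define approximations $Q_{d,j}$ of $f_d$ by recursion on $d$, starting from $Q_{1,j}=f_1=0$. At stage $d$, all vectors are restricted to the blocks $d'<d$, the only ones on which $g_d$ depends. With $Q_{d',-1}=0$, set

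$$Y_l=\big(T_W(Q_{d',l}-Q_{d',l-1})\big)_{d'<d},$$

$$Q_{d,j}(v)=\Big[\exp_{t_*}\!\big(Y_*(v)\cdot\nabla_w\big)\prod_{l=0}^j\exp_{t_l}\!\big(Y_l(v)\cdot\nabla_w\big)\,\gamma_{d,j}(v,w)\Big]_{w=0}. \tag{11}$$

The truncation orders are

$$t_*=\lceil e^2H2^j\rceil,\qquad t_l=\lceil e^2H2^{j-l}b_l\rceil+2(j-l),$$

where the constant $H=H_d\ge1$ is fixed in Step 4. We will take $C_1$ large enough that $p\ge2t_*$ at every stage. By (10),

$$t_*+\sum_{l\le j}t_l2^l\le C2^j. \tag{12}$$

**Step 4: Approximation error.** We claim that if $\Gamma=1$ and $b$ covers the model, then

$$\|Q_{d,j}-f_d\|_{\nu,1}\le C2^{-j}b_j\qquad\text{for all }d\text{ and }j. \tag{13}$$

Assume this for $d'<d$. By (7), (8) and (10), we can fix a constant $H$ such that

$$\|Y_*\|_{\nu,p}\le H,\qquad\sup|Y_l|\le H2^{-l}b_l,\qquad\sup\Big|\zeta-Y_*-\sum_{l\le j}Y_l\Big|\le H2^{-j}b_j. \tag{14}$$

Consider bounded functions $\phi$ with spectrum in the ball of radius $2^j$. On these, $\exp_t(y\cdot\nabla)$ equals translation by $y$ plus a remainder operator $\mathcal R$ that preserves the class. Taylor's theorem and Bernstein's inequality give

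$$\sup|\mathcal R\phi|\le\eta\,2^{-j}\sup|\nabla\phi|\le\eta\sup|\phi|,\qquad\eta=\frac{(2^j|y|)^{t+1}}{(t+1)!}.$$

Let $\eta_*(v)$ and $\eta_l(v)$ be these numbers for the factors of (11). Expand the product into translations and remainders, which all commute. In each term containing a remainder, use the gradient bound for one remainder and the supremum bound for the others. With (9), this gives

$$\Big|Q_{d,j}-\gamma_{d,j}\Big(\cdot,Y_*+\sum_{l\le j}Y_l\Big)\Big|\le C2^{-j}\Big[(1+\eta_*)\prod_{l\le j}(1+\eta_l)-1\Big]. \tag{15}$$

If $t\ge e^2\xi>0$, then $\xi^{t+1}/(t+1)!\le\xi e^{-t}$. Hence (10) and (14) give

$$\eta_l\le H2^{j-l}b_l\,e^{-2(j-l)}\le Hb_j2^{-(j-l)},$$

$$\|\eta_*\|_{\nu,1}\le H2^je^{-t_*}\le2^{-j}\le b_j.$$

The second line uses $p\ge t_*+1$. Since $b_j\le C$, the right side of (15) has $L^1(\nu)$ norm at most $C2^{-j}b_j$.

Replacing the argument of $\gamma_{d,j}$ in (15) by $\zeta$ costs at most $C2^{-j}b_j$, by (9) and (14). Replacing $\gamma_{d,j}(\cdot,\zeta)$ by $f_d$ costs at most $2^{-j}\epsilon_j\le2^{-j}b_j$. This proves (13).

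**Step 5: Unbiased evaluation.** This step holds for every pilot and every data model. From the nodes outside the pilot, form $p$ disjoint batches of size $m=\lfloor n/2p\rfloor\ge n/4p$. Note that $r\sqrt m\ge1$. For a node $v$, define estimators recursively.

- $\hat Y_*(v)$ replaces $T_Wg_{d'}(\hat z)(v)$ in the definition of $Y_*$ by the average of $S_{vv'}g_{d'}(\hat z(v'))$ over the nodes $v'$ of an unused batch.
- $\hat Y_l(v)$ takes a node $v'$ from an unused batch and returns $S_{vv'}\big(\hat Q_{d',l}(v')-\hat Q_{d',l-1}(v')\big)_{d'<d}$, computed from further unused batches.
- $\hat Q_{d,j}(v)$ forms $t_*$ copies of $\hat Y_*(v)$ and $t_l$ copies of each $\hat Y_l(v)$, on disjoint sets of batches. Each monomial of (11) is a derivative of $\gamma_{d,j}$ applied to a list of vectors $Y$. Substitute a different copy for each entry of the list. All monomials share the same supply of copies.

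Given the pilot and $v$, the copies are independent. By multilinearity and induction, all three estimators are conditionally unbiased.

We claim that, for some constant $C_3$ and a fresh node $v$,

$$\hat Q_{d,j}(v)\text{ uses at most }C_32^j\text{ batches},\qquad\mathbb E\big[|\hat Q_{d,j}(v)|^2\,\big|\,\text{pilot}\big]^{1/2}\le(2\Gamma)^{C_32^j}. \tag{16}$$

By induction on $d$, each $\hat Y_l$ uses at most $C2^l$ batches, so (12) gives the count.

Given the pilot and $v$, the root mean square of $\hat Y_*(v)$ is at most $|Y_*(v)|+C$, because $r\sqrt m\ge1$. By induction, that of $\hat Y_l(v)$ is at most $2^{-l}(2\Gamma)^{C2^l}$, where the factor $2^{-l}$ is obtained by enlarging $C$. By independence and (9), the root mean square of $\hat Q_{d,j}(v)$ is at most

$$C\exp_{t_*}\!\big(2^j(|Y_*(v)|+C)\big)\prod_{l\le j}\exp_{t_l}\!\big(2^{j-l}(2\Gamma)^{C2^l}\big).$$

We have $\exp_t(\xi A)\le A^te^\xi$ for $A\ge1$ and $\xi\ge0$. The last display is therefore at most

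$$Ce^{3\cdot2^j}\,\big(|Y_*(v)|+C\big)^{t_*}\,(2\Gamma)^{C\sum_lt_l2^l}.$$

Take the $L^2(\nu)$ norm, and use (8), (12) and $p\ge2t_*$. This proves (16).

**Step 6: The statistic.** Choose $C_1\ge2C_3+2$, and large enough for Step 3. There are then enough batches to define, with an unused batch $I$ and a fresh node $v$,

$$Z_{\theta,b}=\frac1m\sum_{v'\in I}g_{D+1}(\hat z(v'))+r\,\hat Q_{D+1,J}(v).$$

The first term is within $Cr$ of $R$ in $L^2$. Hence (8) and (16) give $\|Z_{\theta,b}-R\|_2\le Cr2^{C_3k}$. Since $r=C\sqrt{k/n}$, this proves (i).

Next,

$$\mathbb E[Z_{\theta,b}\mid\text{pilot}]-R=r\int(Q_{D+1,J}-f_{D+1})\,d\nu.$$

Suppose $b$ covers the model. Apply (13) on the event $\Gamma=1$, and the Cauchy–Schwarz inequality on its complement:

$$|\mathbb EZ_{\theta,b}-R|\le\frac{Cr}k+Cr2^{C_3k}e^{-p/2}\le\frac{Cr}k\le\frac C{\sqrt{nk}}.$$

Any two models have a common cover, so (ii) follows. ∎

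**Proof of Thm. 2.** Since $R$ is bounded and $M\ge n$, we may assume that $n$ exceeds any given constant. Let $k$ be the largest power of two not exceeding $c\min\{n,\log M\}$. Choose $c$ small enough that Lemma 4 applies and its variance bound is at most $M^{1/4}/n$.

Let $\Theta_0$ be a $1/n$-net of $\Theta$ of size at most $n^C$. There are at most $n^C$ pairs $(\theta,b)\in\Theta_0\times\mathcal B$. From $M$ independent copies of a variable with variance $V$, the median-of-means estimator has error at most $C\sqrt{V\log(1/\delta)/M}$ with probability $1-\delta$, provided $M\ge C\log(1/\delta)$ [21]. By a union bound, with probability at least $1-1/n$ we can estimate every $\mathbb EZ_{\theta,b}$ within

$$\Delta=C\sqrt{\frac{M^{1/4}\log n}{nM}}\le\frac C{\sqrt{nk}}.$$

The learner selects a data model whose means $\mathbb E'Z_{\theta,b}$ are all within $2\Delta$ of these estimates. It returns a minimizer over $\Theta_0$ of that model's risk $R'$. The vectors of means lie in a finite-dimensional space, so the selection can be made measurably from a countable dense family. If no model fits, the output is arbitrary.

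On the event above, some model fits. For each $\theta\in\Theta_0$, apply Lemma 4(ii) to the true model and the selected one. This gives $|R'(\theta)-R(\theta)|\le3\Delta+C/\sqrt{nk}$. The net and the failure event each add at most $C/n$ to the expected excess risk, which is therefore at most $C/\sqrt{nk}$. ∎

## Appendix C: Proof of Thm. 3

**Step 1: A pair of models.** Let $(t,y)$ be a random pair in $[-\frac14,\frac14]\times\{\pm1\}$, and let $\xi$ be an independent uniform sign. A node is a triple $u=(t,\xi,y)$, with first input feature $\xi$ and all other input features zero. Set

$$W(u,u')=\tfrac12+t\xi'+t'\xi,$$

so that $T_W\xi=t$. The label is $y$ in the model $+$, and $-y$ in the model $-$.

Let $g$ be the $L$-fold composition of $\sigma$. The GNN can output $\pm g(t)$, by using the first-order tap in layer one, the zeroth-order tap in later layers, and the readout $\pm1$. Put $\Delta=\mathbb E[y\,g(t)]$.

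For both losses, $R_+(\theta)+R_-(\theta)\ge2$ for every $\theta$. For the linear loss, $\min R_\pm\le1-\Delta$. The same holds for the squared loss if $\mathbb Eg(t)^2\le\Delta$. The two excess risks of any $\theta$ then sum to at least $2\Delta$, and so

$$\mathcal E(n,M)\ge\Delta\,(1-\mathrm{TV}), \tag{17}$$

where $\mathrm{TV}$ is the total variation distance between the two laws of the training data.

**Step 2: The distance between the models.** Switch the $nM$ nodes from one model to the other, one at a time. For the node being switched, condition on its $\xi$, on the latent triples of all other nodes, and on all edges not incident to it. Given $t$, its $n-1$ edges are independent, with means $q_j+t\xi_j$, where $q_j\in[\frac14,\frac34]$.

Let $\Lambda_t$ be their likelihood ratio relative to $t=0$. Then

$$\mathbb E_0[\Lambda_t\Lambda_{t'}]=\prod_j\Big(1+\frac{tt'}{q_j(1-q_j)}\Big).$$

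The coefficient of $(tt')^s$ is nonnegative and at most $(6n)^s/s!$. The switch changes the law in total variation by the $L^1$ norm of $\mathbb E_{t,y}[y\Lambda_t]$, which is at most its $L^2$ norm. Hence

$$\mathrm{TV}\le nM\Big(\sum_{s=0}^{n-1}\frac{(6n)^s}{s!}\,\big(\mathbb E[yt^s]\big)^2\Big)^{1/2}. \tag{18}$$

**Step 3: The ReLU.** Let $k=\min\{n,\lceil\log M\rceil+1\}\ge2$ and $r=\sqrt{k/n}/100$. Draw an angle $\phi$ from the Fejér density, for which $\mathbb E\,e^{ij\phi}=w_j:=(1-|j|/k)_+$. Set $t=r\sin\phi$ and $\mathbb E[y\mid\phi]=-\cos2k\phi$.

For $s\le k$, all frequencies of $\cos(2k\phi)\sin^s\phi$ have modulus at least $k$. Thus $\mathbb E[yt^s]=0$. If $k=n$, (18) gives $\mathrm{TV}=0$. Otherwise $nM\le e^{2k}$, and the sum in (18) is at most $\sum_{s>k}(6e/10^4)^s\le e^{-6k}$. In both cases $\mathrm{TV}\le1/2$.

Here $g(t)=(t+|t|)/2$. Using $|\sin\phi|=\frac2\pi-\frac4\pi\sum_{l\ge1}\frac{\cos2l\phi}{4l^2-1}$, we find

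$$\Delta=\frac r\pi\sum_{l\ge1}\frac{w_{2l-2k}}{4l^2-1}\ge\frac r{9\pi k^2}\sum_{j\text{ even}}w_j\ge\frac r{18\pi k}.$$

The last step holds because the sum over even $j$ is the mean of the values of the Fejér kernel at $0$ and $\pi$, which is at least $k/2$.

Finally, $\mathbb Eg(t)^2\le r^2\,\mathbb E\sin^2\phi=r^2/k\le\Delta$, since $r\le1/100$. So (17) applies to both losses and gives $\mathcal E(n,M)\ge c/\sqrt{nk}$. This proves (a).

**Step 4: The hyperbolic tangent.** The function tanh maps the right half-plane into itself and is real on the positive axis, and so does $g$. Every such holomorphic function has the representation [22]

$$g(t)=At+\int_{[0,\infty)}\frac t{t^2+b^2}\,d\varrho(b),\qquad t>0,$$

with $A\ge0$ and $\varrho$ a nonnegative measure. Since $g$ is bounded and nonzero on the positive axis, $A=0$, $\varrho(\{0\})=0$ and $\varrho\ne0$. Since $g$ is odd, the formula holds for all real $t$.

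Let $k=2l+1\in\{n,n+1\}$. Take $\phi$ uniform, $t=\frac14\cos\phi$, and $\mathbb E[y\mid\phi]=(-1)^l\cos k\phi$. Then $\mathbb E[yt^s]=0$ for $s<n$, so $\mathrm{TV}=0$. For $B>0$ we have the Fourier series

$$\frac{\cos\phi}{\cos^2\phi+B^2}=\frac2{\sqrt{1+B^2}}\sum_{j\ge0}(-1)^j\big(\sqrt{1+B^2}-B\big)^{2j+1}\cos\big((2j+1)\phi\big).$$

With $B=4b$, it gives

$$\Delta=\int\frac{4\big(\sqrt{1+16b^2}-4b\big)^k}{\sqrt{1+16b^2}}\,d\varrho(b)\ge c\,e^{-Cn}.$$

The inequality follows by restricting the positive integrand to a bounded interval of positive $\varrho$-measure. By (17), $\mathcal E(n,M)\ge ce^{-Cn}$.

For the other term, take $t\equiv\frac14$ and $\mathbb Ey=\delta=1/(4\sqrt{nM})$. The two models differ only in the laws of $nM$ independent labels, each with Kullback–Leibler divergence at most $3\delta^2$. Pinsker's inequality gives $\mathrm{TV}\le1/2$, while $\Delta=\delta\,g(\frac14)$. By (17), $\mathcal E(n,M)\ge c/\sqrt{nM}$. This proves (b). ∎
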